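# Round-Optimal Distributed Feature Selection via Reweighted Forward Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

When a dataset has too many features for one machine, the features are split among many machines, and no machine sees how its features interact with the others. We determine how much interaction is then needed to match the accuracy guarantee of centralized selection. For a convex loss of curvature $C$, centralized forward selection finds $k$ features with excess loss $O(C/k)$, which is optimal. We show that $\Theta(k^{1/3})$ rounds are necessary and sufficient for this guarantee under the usual communication budget of core-set methods.

Our algorithm combines forward selection with reweighted sampling. It works for every partition of the features and every loss of bounded curvature. Our lower bound allows arbitrary messages and unlimited computation, and it holds even if each feature is copied to several random machines. In particular, no one-round core-set method can guarantee centralized accuracy. For least squares, we also determine the trade-off among rounds, communication, and accuracy up to constant factors.

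## Introduction

Feature selection replaces a wide data matrix by a few of its columns, with the aim of keeping the information needed to predict the labels. In genomics and text classification there may be millions of features and far fewer instances. It is then natural to distribute the data *vertically*, so that each machine stores the labels and some of the features.

Abbasi Zadeh et al. (2017) proposed a one-round method for this setting. The features are partitioned at random, each machine chooses a small core-set, and a master machine selects from the union. They proved a constant approximation factor for a diversity objective. Their experiments showed that the selected features predict about as well as those of centralized methods. The theorem and the experiments concern different quantities, which leaves a basic question. Can vertically distributed selection be *guaranteed* to match centralized accuracy, and how many rounds does that take?

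The difficulty is that a feature may be useless alone and essential in company. One feature may equal the label plus noise, a second may cancel that noise while adding its own, and so on. The machine holding the second feature has no reason to send it until it learns of the first. Forward selection follows such dependencies, but its direct distributed implementation spends one round on each selected feature. We show that the cube root of that number of rounds is enough, and that fewer is impossible.

### Our Contributions

- We give an algorithm, DReFS, that selects $k$ of $n$ features with the centralized guarantee $O(C/k)$. With $m$ machines and any fixed $\delta>0$, it uses $O(k^{1/3})$ rounds and sends $m+kn^{\delta}$ features per round in expectation. It covers least squares, logistic regression, and multi-class models on binned features (Theorem 1).
- We prove that $r$-round protocols have worst-case excess loss $\Omega(C/r^3)$ unless they communicate $\Omega(n/r^2)$ bits. The bound holds for noiseless least squares with few instances, under random partitioning with any constant multiplicity. Thus $k^{1/3}$ rounds is optimal up to a constant factor (Theorem 2 and Corollary 1).
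- For least squares under arbitrary partitions, we show that the optimal excess loss with $r$ rounds and $s$ transmitted features is $\Theta\big(C\min\{r,\log n/\log s\}/r^3\big)$, for $s$ between a polynomial in $mr$ and a small power of $n$ (Theorem 3).

### Related Work

**Composable Core-sets.** The guarantee of Abbasi Zadeh et al. (2017) was improved by Epasto, Mirrokni, and Zadimoghaddam (2019). Ghadiri and Schmidt (2019) extended the approach to multi-label selection. These results concern diversity objectives. The distributed greedy methods of Altschuler et al. (2016) and Khanna et al. (2017) do address the quality of fit, with guarantees that depend on condition numbers or submodularity ratios.

**Sparse Convex Optimization.** The bound $O(C/k)$ is classical for forward selection and the Frank–Wolfe method (Clarkson 2010; Shalev-Shwartz, Srebro, and Zhang 2010; Jaggi 2013). The distributed version of Bellet et al. (2015) takes $\Theta(k)$ rounds. For linear models, entropic acceleration (Nesterov 2005) followed by random sparsification takes $O(\sqrt{k\log n})$ rounds.

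The closest results are in oracle models. Carmon et al. (2021) minimize a maximum of Lipschitz convex functions to accuracy $\epsilon$ with $\tilde O(\epsilon^{-2/3})$ full passes and additional sampled queries. Karmarkar, O'Carroll, and Sidford (2026) solve matrix games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products. By duality, with $\epsilon=k^{-1/2}$, we regard a bound of $k^{1/3}$ times polylogarithmic factors for least squares as implicit in these works. Theorem 1 removes those factors and applies to every loss of bounded curvature. Its proof is different and uses no momentum.

**Reweighted Sampling.** Increasing the weights of violated constraints is an idea of Clarkson (1995). Assadi, Karpov, and Zhang (2019) used large multipliers to save rounds. Assadi (2024) used the fact that violators can seldom carry much of a fixed optimal solution, and we use it too. Making many greedy steps on one sample goes back to Kumar et al. (2013), and thresholded Frank–Wolfe steps appear in Braun, Pokutta, and Zink (2017). Our new observation is that reweighting forces the *next greedy step* to be unusually large.

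**Lower Bounds.** The related lower bounds restrict either the operations of the machines (Arjevani and Shamir 2015; Chen, Luo, and Zhang 2017) or the access to the data (Carmon et al. 2021; Kornowski and Shamir 2025). Ours restricts only the number of bits and rounds. It combines the chain quadratic of Nesterov (2004) with pointer chasing (Nisan and Wigderson 1993). Pointer chasing under random partitions was studied by Chakrabarti, Cormode, and McGregor (2008). We prove the version for permutations that we need.

## Modeling Feature Selection with Loss Minimization

There are $n$ features and $d$ labeled instances. A *model* is a vector $u$ of predictions for the instances, and its loss is $F(u)$, where $F$ is convex and differentiable. Each feature $p$ determines a nonempty compact set $A_p$ of *atoms*, the allowed models that use $p$ alone. Let $\mathcal K$ be the convex hull of all atoms, and let $F^*=\min_{\mathcal K}F$.

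**Definition 1.** *The excess loss of $u$ is $\mathrm{Gap}(u)=F(u)-F^*$. The loss has curvature at most $C>0$ if, for all $u,a\in\mathcal K$ and $\alpha\in[0,1]$,*

$$F(u+\alpha(a-u))\le F(u)+\alpha\langle\nabla F(u),a-u\rangle+C\alpha^2/2. \tag{1}$$

*The score of feature $p$ at $u$ is $g_p(u)=\max_{a\in A_p}\langle\nabla F(u),u-a\rangle$.*

In *least squares*, we write $\|u\|^2=\frac1d\sum_i u_i^2$ and use the corresponding inner product. The features are vectors $x_p$ with $\|x_p\|\le1$, the label vector is $y$, and $F(u)=\frac12\|u-y\|^2$. Taking $A_p=\{\pm Bx_p\}$ gives $C=4B^2$. Then $F^*$ is the loss of the best linear model on *all* features whose coefficients have $\ell_1$-norm at most $B$. The excess loss of a *set* of features is the minimum of $F-F^*$ over its linear span.

Even centrally, $k$ features cannot guarantee excess loss below $B^2/(8k)$. To see this, take $2k$ orthonormal features and let $y$ be $B$ times their average.

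In *classification with binned features*, an atom assigns a number in $[-B,B]$ to each pair of a bin and a class, and $F$ is the average softmax log-loss. For each instance, the second derivative in direction $a-u$ is the variance of numbers in $[-2B,2B]$. So again $C=4B^2$, whatever the numbers of bins and classes.

The features are stored on $m$ machines. The machines and the master know $F$ and $C$ and share random bits. In one *round*, the master broadcasts a message and all machines reply simultaneously. After the last round, the master names the selected features. We count the communication from the machines to the master.

## Algorithm DReFS

Our method, Distributed Reweighted Forward Selection, changes the model only by the usual Frank–Wolfe step.

**Algorithm 1: Step**

```
Input: Model u, feature p with g_p(u) > 0.
1  a ← an atom of A_p attaining g_p(u);
2  u ← u + min{1, g_p(u)/C}·(a − u);
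```

The algorithm works in phases, and each phase halves a bound on the excess loss. In a phase with target $\eta$, a feature is a *violator* if its score at the current model exceeds $\eta/2$. Each feature has a weight, and a random clock that rings at a rate equal to that weight. Features that ring are sent to the master. Features that are violators at the end of a round have their weights multiplied by a parameter $\Lambda$. Throughout, we write

$$L=3\log n/\log\Lambda .$$

**Algorithm 2: DReFS**

```
Input: Budget k ≤ n, multiplier Λ with 2 ≤ Λ ≤ n.
1   Obtain an arbitrary atom u₀;
2   u ← an atom a maximizing ⟨∇F(u₀), u₀ − a⟩ over all machines;
3   forall K = 64, 128, 256, ... with K ≤ k/2 do
4       η ← 16C/K;  R ← ⌈(KL²/2)^(1/3)⌉;  all weights ← 1;
5       repeat R + 1 times (end the phase early after K steps)
6           Draw a shared exponential time T with mean ΛK/n;
7           Each feature rings during [0,T] as an independent
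              Poisson process whose rate is its weight;
8           Each machine sends its highest-scoring feature
              and all its features that rang;
9           The master applies Step to the highest-scoring
              feature, if it is a violator;
10          The master scans the rings in time order and applies Step
              to each ringing feature that is then a violator;
11          The master broadcasts u, and each machine multiplies
              the weights of its violators by Λ;
12  Return u and the features used in it;
```

Lines 1 and 2 take one round each. Each pass through lines 6–11 takes one round, since its broadcast opens the next round. The machines need to send only features and their names. The master can recompute a feature's weight from the earlier models, and its ring times from the shared randomness.

**Theorem 1.** *For every partition of the features, DReFS uses $O\big(k^{1/3}(\log n/\log\Lambda)^{2/3}\big)$ rounds and sends at most $m+\Lambda k$ features per round in expectation. It returns a model $u\in\mathcal K$ that uses at most $k$ features. With probability at least $1-1/n$,*

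$$\mathrm{Gap}(u)\le 64C/k .$$

Complete proofs of all three theorems are in the appendix.

**Proof sketch.** A phase makes at most $K$ steps. If the violators were heavy at the random time $T$, their rings would have caused many steps before $T$. So the total weight stays small, and no feature is reweighted more than $L$ times.

Write an optimal model as a convex combination over the features, and let $W_t$ be the share carried by the violators after round $t$. Then $\sum_tW_t\le L$. While the excess loss exceeds $\eta$, some violator has score at least $\eta/(2W_t)$. The gain in line 9 is quadratic in this score, so $R$ rounds gain at least

$$\frac{\eta^2}{8C}\sum_t \frac1{W_t^{2}}\ge\frac{\eta^2R^3}{8CL^2}\ge\eta. \qquad\square$$

With $\Lambda=n^\delta$, the number of rounds is $O(k^{1/3})$. With $\Lambda=2$, it is $O(k^{1/3}\log^{2/3}n)$, and only $m+2k$ features are sent per round in expectation.

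Theorem 1 also gives a comparison with the best subset in least squares. Suppose that some $j$ features have a Gram matrix with least eigenvalue $\sigma>0$, and let $y^*$ be the projection of $y$ onto their span. Its coefficients have $\ell_1$-norm at most $\sqrt{j/\sigma}\,\|y^*\|$. Given this value as $B$, and with $\Lambda=n^\delta$, DReFS explains a $1-\epsilon$ fraction of $\|y^*\|^2$ using $O(j/(\sigma\epsilon))$ features and $O((j/(\sigma\epsilon))^{1/3})$ rounds.

## Lower Bound and Trade-off

We now allow the machines to send arbitrary self-delimiting bit strings. In a *random partition with multiplicity $M$*, each feature is independently given to a uniformly random set of $M$ machines.

**Theorem 2.** *For every integer $M\ge1$ there is $c>0$ with the following property. Let $m\ge2M$, $r\ge1$, $n\ge2$, $r^3\log n\le cn$, and $1\le k\le cn/r$. There is a distribution over least squares datasets with $n$ features and $O(k\log n)$ instances such that:*

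1. *The label is exactly a linear combination of $O_M(r)$ features, with coefficients of $\ell_1$-norm $B$.*
2. *Under a random partition with multiplicity $M$, every $r$-round protocol that sends at most $cn/r^2$ bits and selects at most $k$ features has excess loss at least $cB^2/r^3$ with probability at least $3/4$.*

**Proof sketch.** The features are differences along the edges of many disjoint paths of length $\ell=O(r)$. The label is $B/\ell$ times the telescoping sum along one path. Missing any edge of that path leaves loss $\Omega(B^2/\ell^3)$. To find every edge, the machines must follow the path, and they need a round whenever it passes from one half of the machines to the other. $\square$

Taking $r=1$ shows that one-round core-sets have worst-case excess loss $\Omega(B^2)$, which does not decrease with $k$. More generally, the two theorems match for the number of machines and the load on the master used by Abbasi Zadeh et al. (2017).

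**Corollary 1.** *Let $n$ be large, $k\le n^{1/4}$, and $m=\lceil\sqrt{n/k}\,\rceil$. Consider least squares under a random partition, with an average of $O(\sqrt{nk})$ features sent per round. Then $\Theta(k^{1/3})$ rounds are necessary and sufficient to select $k$ features with excess loss $O(B^2/k)$ with probability $3/4$.*

**Proof.** For sufficiency, take $\Lambda=\sqrt{n/k}$ in Theorem 1, and stop if the communication exceeds ten times its expected bound. For necessity, a feature in the construction of Theorem 2 is described by $O(\log n)$ bits. So $r\le k^{1/3}$ rounds use $O(n^{17/24}\log n)=o(n/r^2)$ bits. Theorem 2 applies and forces $r^3=\Omega(k)$. $\square$

When the communication is subpolynomial in $n$, the dependence on $n$ cannot be removed entirely. For least squares we find the exact dependence, provided that the output may contain as many features as are communicated. The algorithm changes in one main respect: each machine sends a local greedy core-set in place of its single best feature.

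**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $m,r\ge2$ and $(mr)^{20}\le s\le n^c$. Consider least squares with $\|y\|\le B$ under arbitrary partitions, and $r$-round protocols that send at most $s$ features in total and select at most $s$ features. The least excess loss that can be guaranteed with probability $3/4$ is*

$$\Theta\left(\frac{B^2}{r^3}\,\min\left\{r,\frac{\log n}{\log s}\right\}\right).$$

*The lower bound remains true if $s$ arbitrary further bits may be sent.*

## Conclusions

Vertically distributed selection can match the centralized accuracy guarantee, and under the usual core-set budget this takes $\Theta(k^{1/3})$ rounds. Random partitioning and constant multiplicity help greatly for diversity objectives, but they change this number by at most a constant factor.

Two quantitative questions remain. Can the dependence on $\log n/\log s$ in Theorem 3 be achieved for all losses while selecting only $k$ features? Can $O(k^{1/3})$ rounds be combined with nearly linear total communication in $k$ for all losses? Our results are worst-case theorems, and we have not evaluated DReFS empirically.

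## References

Abbasi Zadeh, S.; Ghadiri, M.; Mirrokni, V.; and Zadimoghaddam, M. 2017. Scalable feature selection via distributed diversity maximization. In *AAAI*.

Altschuler, J.; Bhaskara, A.; Fu, G.; Mirrokni, V.; Rostamizadeh, A.; and Zadimoghaddam, M. 2016. Greedy column subset selection: New bounds and distributed algorithms. In *ICML*.

Arjevani, Y., and Shamir, O. 2015. Communication complexity of distributed convex learning and optimization. In *NIPS*.

Assadi, S. 2024. A simple $(1-\epsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. In *SOSA*.

Assadi, S.; Karpov, N.; and Zhang, Q. 2019. Distributed and streaming linear programming in low dimensions. In *PODS*.

Baraniuk, R.; Davenport, M.; DeVore, R.; and Wakin, M. 2008. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation* 28(3).

Bellet, A.; Liang, Y.; Garakani, A. B.; Balcan, M.-F.; and Sha, F. 2015. A distributed Frank-Wolfe algorithm for communication-efficient sparse learning. In *SDM*.

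Braun, G.; Pokutta, S.; and Zink, D. 2017. Lazifying conditional gradient algorithms. In *ICML*.

Carmon, Y.; Jambulapati, A.; Jin, Y.; and Sidford, A. 2021. Thinking inside the ball: Near-optimal minimization of the maximal loss. In *COLT*.

Chakrabarti, A.; Cormode, G.; and McGregor, A. 2008. Robust lower bounds for communication and stream computation. In *STOC*.

Chen, Z.; Luo, L.; and Zhang, Z. 2017. Communication lower bounds for distributed convex optimization: Partition data on features. In *AAAI*.

Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42(2).

Clarkson, K. L. 2010. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms* 6(4).

Epasto, A.; Mirrokni, V.; and Zadimoghaddam, M. 2019. Scalable diversity maximization via small-size composable core-sets. In *SPAA*.

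Ghadiri, M., and Schmidt, M. 2019. Distributed maximization of submodular plus diversity functions for multi-label feature selection on huge datasets. In *AISTATS*.

Jaggi, M. 2013. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*.

Karmarkar, I.; O'Carroll, L.; and Sidford, A. 2026. Solving matrix games with near-optimal matvec complexity. Preprint.

Khanna, R.; Elenberg, E.; Dimakis, A.; Negahban, S.; and Ghosh, J. 2017. Scalable greedy feature selection via weak submodularity. In *AISTATS*.

Kornowski, G., and Shamir, O. 2025. The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria. In *COLT*.

Kumar, R.; Moseley, B.; Vassilvitskii, S.; and Vattani, A. 2013. Fast greedy algorithms in MapReduce and streaming. In *SPAA*.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Nesterov, Y. 2005. Smooth minimization of non-smooth functions. *Mathematical Programming* 103(1).

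Nisan, N., and Wigderson, A. 1993. Rounds in communication complexity revisited. *SIAM Journal on Computing* 22(1).

Shalev-Shwartz, S.; Srebro, N.; and Zhang, T. 2010. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization* 20(6).

## Appendix

### Omitted proofs

By Jensen's inequality, positive numbers $W_1,\dots,W_R$ satisfy

$$\sum_{t=1}^R W_t^{-2}\ \ge\ R^3\Big/\Big(\sum_{t=1}^RW_t\Big)^2. \tag{2}$$

**Lemma 1.** *Condition on any history before a phase. The expected number of rings in each round of the phase is at most $2\Lambda K$. With probability at least $1-2/n^2$, no feature is reweighted more than $L$ times in the phase.*

**Proof.** Once $K$ steps have been made, regard the set of violators as empty.

Fix a round and condition on the earlier rounds. This fixes the weights and the model after line 9. Extend the Poisson processes to $[0,\infty)$, independently of $T$, and imagine that the master scans all their rings. Let $V(z)$ be the total weight of the violators after the rings up to time $z$ have been scanned. Let $J(z)$ be the number of steps that these rings caused.

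A ring causes a step exactly when it belongs to a current violator. So steps occur at rate $V$, and $\mathbb E J(z)=\int_0^z\mathbb EV(z')\,dz'$. Since $T$ is exponential with mean $\mu=\Lambda K/n$,

$$\mathbb E J(T)=\int_0^\infty e^{-z/\mu}\,\mathbb EV(z)\,dz=\mu\,\mathbb EV(T).$$

Line 11 increases the total weight by $(\Lambda-1)V(T)$. The values $J(T)$ over all rounds of the phase sum to at most $K$. Hence the expected total increase is at most $(\Lambda-1)K/\mu\le n$, and the expected total weight never exceeds $2n$.

The expected number of rings in a round is therefore at most $2n\mu=2\Lambda K$. By Markov's inequality, the final total weight is at most $n^3=\Lambda^L$ with probability at least $1-2/n^2$. In that case no feature was reweighted more than $L$ times. $\square$

This proof does not depend on what a step does or on how violators are defined. It needs only that the rings cause at most $K$ steps.

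**Proof of Theorem 1.** Write an optimal model as $u^*=\sum_p\lambda_pa_p$, where $\lambda$ is a probability vector and $a_p$ lies in the convex hull of $A_p$. By convexity, every $u\in\mathcal K$ satisfies

$$\mathrm{Gap}(u)\le\langle\nabla F(u),u-u^*\rangle\le\sum_p\lambda_p\,g_p(u). \tag{3}$$

*Initialization and single steps.* By (3), the highest score at $u_0$ is at least $\mathrm{Gap}(u_0)$. So (1) with $\alpha=1$ gives $\mathrm{Gap}(u)\le C/2$ after line 2.

At any model with $\mathrm{Gap}(u)\le C/2$, all scores are at most $C$. Otherwise (1) with $\alpha=1$ would give a model in $\mathcal K$ with loss below $F^*$. By (1), a step with score $\gamma\le C$ decreases the loss by at least $\gamma^2/(2C)$. Thus the loss never increases, and this bound on the decrease holds for every step.

*One phase.* Suppose that a phase starts with excess loss at most $2\eta$, and that no feature is reweighted more than $L$ times in it. We show that it ends with excess loss at most $\eta$.

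Each step has score above $\eta/2$, so it gains more than $\eta^2/(8C)=2\eta/K$. There are therefore fewer than $K$ steps, and the phase does not end early.

Let $u_t$ be the model after round $t$ of the phase, and suppose for contradiction that $\mathrm{Gap}(u_{R+1})>\eta$. For $1\le t\le R$, let $\gamma_t$ be the highest score at $u_t$, and let $W_t$ be the sum of $\lambda_p$ over the violators at $u_t$. Each feature is a violator for at most $L$ of these models, so $\sum_tW_t\le L$. By (3),

$$\eta<\mathrm{Gap}(u_t)\le\eta/2+W_t\gamma_t .$$

Thus $W_t>0$ and $\gamma_t>\eta/(2W_t)\ge\eta/2$. Line 9 of round $t+1$ therefore makes a step with score $\gamma_t$. By (2), these $R$ steps together gain more than

$$\frac{\eta^2}{8C}\sum_{t=1}^RW_t^{-2}\ \ge\ \frac{2\eta}{K}\cdot\frac{R^3}{L^2}\ \ge\ \eta .$$

So $\mathrm{Gap}(u_{R+1})<\eta$, a contradiction.

*All phases.* If $k<128$, there are no phases, and $C/2<64C/k$ proves the loss bound. Otherwise the first phase has $2\eta=C/2$, and $\eta$ halves from each phase to the next. There are at most $\log_2 n\le n/2$ phases. By Lemma 1, they all satisfy the reweighting condition with probability at least $1-1/n$. The last phase has $K>k/4$, so the final excess loss is at most $16C/K<64C/k$.

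The number of features used is at most $1+\sum K\le k$. The number of rounds is at most $2+\sum(R+1)=O((kL^2)^{1/3})$, since $K$ doubles in each phase. By Lemma 1, a round sends at most $m+2\Lambda K\le m+\Lambda k$ features in expectation. $\square$

The lower bounds use the following game between two players. Each player holds a collection of bijections, called *blocks*. A block maps a public set of *tails* onto a public set of *heads*, and its size lies between $b$ and $N$. The tail sets are pairwise disjoint, and so are the head sets. All blocks are independent and uniformly random.

A public partial injection *links* heads of either player to tails of the other. Starting from a public tail $z_1$, let $h_t$ be the image of $z_t$, and let $z_{t+1}$ be the tail linked to $h_t$, as long as these exist.

**Lemma 2.** *Suppose that the players speak simultaneously for $r$ rounds and send at most $Q$ bits in total. For any list of at most $\kappa$ heads determined by the messages, the probability that $h_{r+1}$ exists and is listed is at most*

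$$\frac{16}{b}\Big(\kappa+2r(Q+r\ln N)\Big).$$

**Proof.** We may fix the random bits of the protocol. Put $\theta=16/b$, and measure information in nats.

Let $\nu_0$ be the prior law of one player's input, and let $\nu$ be any other law of it. Call a pair $(z,h)$ *heavy* if $z$ maps to $h$ with $\nu$-probability above $\theta$. Let $X$ count the heavy pairs that occur in the input. We claim that

$$\mathbb E_\nu X\le2\,\mathrm{KL}(\nu\|\nu_0). \tag{4}$$

The number $P$ of heavy pairs is at most $\mathbb E_\nu X/\theta$. Under $\nu_0$, any $j$ given pairs all occur with probability at most $(e/b)^j$, because $a(a-1)\cdots(a-i+1)\ge(a/e)^i$ for $i\le a$. Summing over the subsets of the heavy pairs gives $\mathbb E_{\nu_0}2^X\le(1+e/b)^P$. The variational inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\nu_0)+\ln\mathbb E_{\nu_0}e^f$ now yields

$$(\ln2)\,\mathbb E_\nu X\le\mathrm{KL}(\nu\|\nu_0)+\frac{e}{16}\,\mathbb E_\nu X .$$

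Since $\ln2-e/16>1/2$, this proves (4).

Let $\Pi_t$ consist of the messages of the first $t$ rounds together with those of $h_1,\dots,h_t$ that exist. Given $\Pi_{t-1}$, each new item in $\Pi_t$ is a function of one player's input. By induction, the two inputs are independent given $\Pi_t$. Also $H(\Pi_r)\le Q+r\ln N$.

Let $\mathcal H_t$ be the event that $z_t$ exists and that $(z_t,h_t)$ is heavy for the law conditioned on $\Pi_{t-1}$. The event $\mathcal H_1$ is impossible, since $1/b<\theta$.

Fix $t\le r$. Let $Y$ be the input of the player who would own $z_{t+1}$, and let $\xi$ be that player's message in round $t$. By conditional independence, the law of $Y$ given $\Pi_t$ equals its law given $(\Pi_{t-1},\xi)$. Let $Z$ be the set of tails of the pairs that occur in $Y$ and are heavy for this law. By (4),

$$\mathbb E|Z|\le2I(Y;\Pi_{t-1},\xi)\le2(Q+r\ln N).$$

The set $Z$ is a function of $Y$ and $\Pi_{t-1}$, so it is independent of $h_t$ given $\Pi_{t-1}$. On the event $\mathcal H_{t+1}\setminus\mathcal H_t$, the head $h_t$ is one of at most $|Z|$ heads linked into $Z$, and its value has conditional probability at most $\theta$. Hence $\Pr[\mathcal H_{t+1}\setminus\mathcal H_t]\le\theta\,\mathbb E|Z|$. Summing over $t$ gives

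$$\Pr[\mathcal H_{r+1}]\le2r\theta(Q+r\ln N).$$

Finally, the list is determined by $\Pi_r$. So the probability that $h_{r+1}$ is listed while $\mathcal H_{r+1}$ fails is at most $\kappa\theta$. $\square$

**The path construction.** Take $\ell$ layers of $N$ nodes each. Join consecutive layers by independent, uniformly random perfect matchings, and write $v^+$ for the successor of $v$. Fix a node $v_0$ in the first layer, and let $v_0,\dots,v_{\ell-1}$ be its path.

We use the restricted isometry property of random sign matrices (Baraniuk et al. 2008). For every $\kappa\ge1$, there are vectors $e_v\in\{\pm1\}^d$, one for each node, with $d=O(\kappa\log(\ell N))$, such that

$$\tfrac12\sum_v\zeta_v^2\le\Big\|\sum_v\zeta_ve_v\Big\|^2\le\tfrac32\sum_v\zeta_v^2 \tag{5}$$

whenever $\zeta$ has at most $2\kappa+1$ nonzero entries. Fix such vectors publicly.

Put $x_v=(e_v-e_{v^+})/2$, or $x_v=e_v/2$ if $v$ is in the last layer. Then $\|x_v\|\le1$, and $x_v$ is specified by the names of $v$ and $v^+$. The sum along the path telescopes:

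$$e_{v_0}=2\sum_{j=0}^{\ell-1}x_{v_j}. \tag{6}$$

**Lemma 3.** *Let $y=\beta e_{v_0}$, and let $S$ be a set of at most $\kappa$ nodes that misses some $v_j$. Then $\|y-u\|^2\ge\beta^2/(2\ell)$ for every $u$ in the span of $\{x_v:v\in S\}$.*

**Proof.** Expand $y-u$ as $\sum_v\zeta_ve_v$ using the definition of the vectors $x_v$. At most $2\kappa+1$ coefficients are nonzero. The paths are disjoint, so in every $x_v$ with $v\ne v_j$ the coefficients of $e_{v_0},\dots,e_{v_j}$ sum to zero. Therefore $\sum_{i\le j}\zeta_{v_i}=\beta$. By Cauchy–Schwarz, $\sum_v\zeta_v^2\ge\beta^2/\ell$, and (5) finishes the proof. $\square$

**Proof of Theorem 2.** Put $q=4^{-M}$, $\ell=2\lceil16(r+1)/q^2\rceil$, $N=\lfloor n/\ell\rfloor$, and $\kappa=k$. The features are the vectors $x_v$, padded with zero vectors to a total of $n$. The label is $y=\frac{B}{2\ell}e_{v_0}$. Equation (6) proves the first assertion and shows that $F^*=0$.

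By Lemma 3, a selected set that misses a node of the path has excess loss at least $B^2/(16\ell^3)$. It remains to show that the whole path is selected with probability at most $1/4$.

*Two players.* Split the machines into two halves whose sizes differ by at most one, and let Alice and Bob simulate them. Color a node $\mathsf A$ if all copies of its feature belong to Alice, $\mathsf B$ if they all belong to Bob, and $*$ otherwise. The colors are independent of each other and of the matchings. Since $m\ge2M$, each of $\mathsf A$ and $\mathsf B$ has probability at least $\binom{2M+1}{M}^{-1}\ge q$.

Call a node *$\mathsf A$-bound* if the first node not colored $*$ on the path starting at it has color $\mathsf A$. Define *$\mathsf B$-bound* in the same way. These properties depend only on the colors and on the edges leaving $*$ nodes. Call an edge $v\to v^+$ *hidden* if $v$ has color $\mathsf A$ and $v^+$ is $\mathsf B$-bound, or if $v$ has color $\mathsf B$ and $v^+$ is $\mathsf A$-bound. A block consists of the hidden edges whose tails have a given layer and color.

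Reveal to everyone the placement of the features, all edges that are not hidden, and the tail and head sets of each block. Rematching tails to heads within a block changes none of this information, and all tuples of matchings are equally likely. So, conditionally, the blocks are independent uniform bijections. Each player can simulate its machines from its own blocks and the revealed information. The master's broadcasts are determined by the messages and the shared randomness.

Along any path, the hidden edges alternate between the two players. Link the head of a hidden edge to the tail of the next hidden edge on its path, if there is one. This map is determined by the revealed edges, and it is injective because the paths are disjoint. Let $z_1$ be the tail of the first hidden edge on the path from $v_0$. We have obtained the game of Lemma 2.

*The blocks are large.* Given the matchings, the edges between two consecutive layers independently have colors $(\mathsf A,\mathsf B)$ with probability at least $q^2$. The same holds for $(\mathsf B,\mathsf A)$. All such edges are hidden. By a Chernoff bound, every block has size at least $b=q^2N/2$, except with probability at most

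$$2\ell e^{-q^2N/8}\le 16\ell/(q^2N).$$

*The path has many hidden edges.* Each of the $\ell/2$ disjoint pairs $(v_{2i},v_{2i+1})$ independently has colors $(\mathsf A,\mathsf B)$ with probability at least $q^2$. The number of such pairs has mean at least $16(r+1)\ge32$, and its variance is at most its mean. By Chebyshev's inequality, the path has at least $r+1$ hidden edges, except with probability below $0.04$.

*Conclusion.* Suppose that neither exception occurs and the whole path is selected. Then $h_{r+1}$ exists and is among the at most $k$ selected nodes. By Lemma 2, a protocol with $Q$ bits selects the whole path with probability at most

$$0.04+\frac{16\ell}{q^2N}+\frac{32}{q^2N}\Big(k+2rQ+2r^2\ln N\Big).$$

We have $\ell=O_M(r)$ and, for small $c$, $N=\Omega_M(n/r)$. The hypotheses $k\le cn/r$, $Q\le cn/r^2$, and $r^3\log n\le cn$ make this probability at most $0.04+O_M(c)$. Choosing $c$ small enough completes the proof. $\square$

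**Proof of Theorem 3.**

*Upper bound.* Put $R=r-1$, $\tau=B/R^3$, $K=R^6$, and $\Lambda=\sqrt s$. The master keeps a set $S$, initially empty. Let $\rho$ be the residual of $y$ after orthogonal projection onto the span of $S$. Now call $p$ a violator if $|\langle\rho,x_p\rangle|>\tau$, and let a step add a violator to $S$. A step decreases $\|\rho\|^2$ by more than $\tau^2$. So any growing sequence of sets contains at most $B^2/\tau^2=K$ steps.

Start with all weights equal to 1, and perform the following $r$ times.

1. Each machine starts from a private copy of $S$ and makes steps on its own features until none of them is a violator for its copy. It sends the features it added. It also sends those that ring, as in lines 6–7 of Algorithm 2.
2. The master adds all locally chosen features to $S$, and then scans the rings as in line 10.
3. The master broadcasts $S$, and the weights of the violators are multiplied by $\Lambda$.

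The output is $S$. Lemma 1 applies. The expected number of features sent is at most $rK(m+2\Lambda)\le3r^7\sqrt s\le s/100$. We stop if the number would exceed $s$. With probability at least $0.99-2/n^2>3/4$, this does not happen and no feature is reweighted more than $L=6\log n/\log s$ times. Assume this event.

Let $U_t$ and $\rho_t$ be the span and the residual after round $t$. Let $D_t$ be the orthogonal complement of $U_t$ in $U_{t+1}$, and put $\delta_t=\|\rho_t-\rho_{t+1}\|$. Let $\sigma_{p,t}$ be the norm of the projection of $x_p$ onto $D_t$. The spaces $D_t$ are mutually orthogonal, so $\sum_t\sigma_{p,t}^2\le1$.

In round $t+1$, the machine holding $p$ ends with a private residual $\rho'$ satisfying $|\langle\rho',x_p\rangle|\le\tau$. Its private span lies between $U_t$ and $U_{t+1}$. Hence $\rho_t-\rho'$ lies in $D_t$ and has norm at most $\delta_t$, which gives

$$|\langle\rho_t,x_p\rangle|\le\tau+\delta_t\sigma_{p,t}. \tag{7}$$

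Let $u^*=\sum_pw_px_p$ be optimal, with $\sum_p|w_p|\le B$. Let $W_t$ be the sum of $|w_p|\sigma_{p,t}$ over the violators after round $t$. A feature is a violator for at most $\min\{L,R\}$ of the indices $1\le t\le R$. Applying Cauchy–Schwarz to each feature gives

$$\sum_{t=1}^RW_t\le B\sqrt{\min\{L,R\}} .$$

Put $G_t=\frac12\|\rho_t\|^2-F^*-B\tau$. By convexity and $\rho_t\perp U_t$, we have $\frac12\|\rho_t\|^2-F^*\le\langle\rho_t,u^*\rangle$. Using (7) for the violators and the bound $\tau$ for the other features, we get $G_t\le\delta_tW_t$. By Pythagoras, $G_t-G_{t+1}=\delta_t^2/2$.

If $G_{R+1}>0$, then all the $G_t$ and $W_t$ are positive, and

$$\frac1{G_{t+1}}-\frac1{G_t}\ \ge\ \frac{G_t-G_{t+1}}{G_t^2}\ \ge\ \frac1{2W_t^2}.$$

Summing over $t$ and applying (2) gives $G_{R+1}\le2B^2\min\{L,R\}/R^3$. This bound is trivial if $G_{R+1}\le0$. The excess loss is $G_{R+1}+B\tau\le3B^2\min\{L,R\}/R^3$, as required.

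*Lower bound.* Put $j=\min\{r,\lfloor c\log n/\log s\rfloor\}$, which is at least 1. Let $\ell$ be the least multiple of $2j$ that is at least $r+2$, so that $\ell\le4r$. Use the path construction with $N=\lfloor n^{1/j}/\ell\rfloor$ and $\kappa=js$.

For every set $I$ of $j$ nodes in even layers, the first machine holds the feature

$$x_I=j^{-1/2}\sum_{v\in I}x_v .$$

The second machine holds the corresponding features for the odd layers. The edges leaving the nodes of $I$ are disjoint, so (5) gives $\|x_I\|^2\le3/4$. There are at most $(\ell N)^j\le n$ features, and we pad with zero vectors.

Let $y=\frac{B\sqrt j}{2\ell}e_{v_0}$, so that $\|y\|\le B$. Divide the nodes of the path into $\ell/j$ sets of size $j$, each within layers of one parity. By (6), $y$ is the sum of the corresponding features, each with coefficient $Bj/\ell$. These coefficients sum to $B$, so $F^*=0$.

The two machines play the game of Lemma 2 with $b=N$: the blocks are the matchings, and each head is linked to the same node as a tail. The head $h_{r+1}=v_{r+1}$ exists because $\ell\ge r+2$.

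A feature and its name take $O(\log n)=O(j\log(\ell N))$ bits. Since $j\le r\le s$, the protocol sends $Q=O(s^2\log(sN))$ bits, including the $s$ further bits. The sets $I$ of the selected features contain at most $\kappa\le s^2$ nodes in total. By Lemma 2, they contain $v_{r+1}$ with probability $O(s^3\log(sN)/N)$. Since $N\ge s^{1/c}/(4s)-1$, this is at most $1/4$ when $c$ is small enough.

With probability at least $3/4$, Lemma 3 therefore gives excess loss at least

$$\frac{B^2j}{16\ell^3}=\Omega\left(\frac{B^2}{r^3}\min\left\{r,\frac{\log n}{\log s}\right\}\right). \qquad\square$$
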